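# A Labeling Process for Global Identifiability of Dynamical Networks with Known Modules, Delays and Vector-Valued Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when the modules of a dynamical network are identifiable for all network matrices in a model set, rather than for almost all. Van Waarde, Tesi and Camlibel settled this question for fully excited networks with scalar nodes, in which every module is an arbitrary nonzero proper transfer function. We allow vector-valued nodes, known modules with arbitrary proper rational dynamics, and a prescribed interval for the delays of each unknown module. We assume that no known module enters a node on an algebraic loop, and that every unknown module leaves an excited node. Both assumptions hold in the earlier setting. A labeling process then gives necessary and sufficient conditions for identifiability of a single module and of the whole network. For data with rational coefficients it runs in polynomial time, provided that dimensions and lower delay bounds are written in unary. Finally, we show that no such efficient test exists without the excitation assumption, unless P = NP. With one unexcited node and five measured nodes, identifiability of scalar acyclic networks is already complete for the universal theory of the reals.

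## I. Introduction

Many large engineering systems can be modelled as networks in which the nodes carry signals and the edges carry proper transfer functions, called *modules* [2]. Before such a model is estimated, one needs to know whether the transfer matrix from the excitations to the measurements determines the modules. This property is called *identifiability* [3]. Throughout the paper, the topology of the network is given.

Two versions of the property have been studied. *Generic* identifiability asks for uniqueness at almost all network matrices. Under full excitation it is characterized by vertex-disjoint paths [4], and later work treats known modules and partial excitation [6]–[11]. *Global* identifiability, our subject, asks for uniqueness at every network matrix in the model set. It differs from the "generic global" notion of [9], [11], which allows exceptional matrices.

The closest earlier work is that of van Waarde, Tesi and Camlibel [1], which improves the sufficient condition of [5]. Their main theorem uses a graph simplification process to decide whether the transfer matrix between two sets of nodes is left-invertible for all network matrices. This characterizes global identifiability of fully excited networks. The theorem requires scalar nodes, and the non-scalar case is left open in [1, Remark 1]. It also requires each module to range over all nonzero proper functions. It therefore cannot exploit a known controller or a known transport delay.

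For model sets with known modules, the tests for all network matrices that we know of are only sufficient. Shi, Cheng and Van den Hof [6, Lemma 3] require a unique maximum set of vertex-disjoint paths and a regularity assumption on the known modules. Hansson, Galvão da Mata and Andersen [10, Theorem 3] give a Gröbner basis certificate, which does not take properness into account and comes with no polynomial time bound.

We make the following contributions.

1. We extend the main theorem of [1] to vector-valued nodes, arbitrary known modules and prescribed delay intervals, provided that no known module enters a node on an algebraic loop (Theorem 1). The condition remains necessary and sufficient. For rational data it can be checked in polynomial time, with dimensions and lower delay bounds in unary.
2. If, in addition, every unknown module leaves an excited node, we characterize global identifiability of each individual module (Theorem 2).
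3. We prove that a single unexcited node makes the problem $\forall\mathbb R$-complete, and hence coNP-hard, even for acyclic networks in the model class of [1] (Theorem 3).
4. When there are no known modules and no upper delay bounds, we reduce our condition to a purely topological one for nodes of arbitrary dimensions (Theorem 4).

Our method draws on several existing ideas. Its first rule combines zero forcing for pattern matrices [12], [13] with the condition that defines tropical linear systems [14], [15]. Its second rule is a closure operation of the kind found in valuated matroids [16], [17], and its third refines the use of reachability in [1]. Raising labels up to a cutoff is familiar from mean payoff games [18]. The hardness proof uses von Staudt's encoding of arithmetic by incidences, as in [19]. The main new steps are to show that the three rules detect every obstruction to the existence of a well-posed counterexample, and that a polynomial cutoff suffices in the presence of known dynamics.

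Section II fixes notation and Section III states the problem. Section IV reduces identifiability to a rank condition. The main results are in Sections V and VI. Section VII compares them with graph simplification, and Section VIII concludes.

## II. Preliminaries

We write $\mathbb N=\{0,1,\dots\}$ and $\bar{\mathbb N}=\mathbb N\cup\{\infty\}$. The standard unit vectors are $e_1,e_2,\dots$. By convention, $\min\emptyset=\infty$ and $z^{-\infty}=0$.

### A. Rational functions and rational matrices

The *relative degree* of a nonzero real rational function $f=f_1/f_2$ is $\nu(f)=\deg f_2-\deg f_1$, and $\nu(0)=\infty$. For a rational matrix $A$, let $\nu(A)$ be the least relative degree of an entry. Thus $A$ is proper exactly when $\nu(A)\ge0$. We have
$$\nu(AB)\ge\nu(A)+\nu(B),\qquad \nu(A+B)\ge\min\{\nu(A),\nu(B)\},$$
with equality in the second relation if $\nu(A)\neq\nu(B)$.

A square proper matrix is *biproper* if its value at infinity is nonsingular. Its inverse is then proper, so multiplication by it preserves $\nu$.

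We use the Smith–McMillan form at infinity [17, Ch. 5]. Let $\Delta$ be a proper $p\times m$ matrix and let $\rho=\min\{p,m\}$. Then $\Delta=P\Sigma Q$, where $P$ and $Q$ are biproper and $\Sigma$ is rectangular diagonal with entries $z^{-\delta_1},\dots,z^{-\delta_\rho}$, for some $\delta_1\le\dots\le\delta_\rho$ in $\bar{\mathbb N}$. Moreover,
$$\delta_1+\dots+\delta_i=\min\{\nu(f): f\text{ is an }i\times i\text{ minor of }\Delta\}.\tag{1}$$
We call $\delta_1,\dots,\delta_\rho$ the *delays* of $\Delta$. In particular, every rational vector can be written as $x=z^{-\nu(x)}Pe_1$ with $P$ biproper.

An *interval* is a subset $J\subseteq\bar{\mathbb N}$ of the form $[a,\bar a]$, $[a,\infty)$ or $[a,\infty]$, where $a\le\bar a$ are finite. For a given size $p\times m$, let $\mathcal P(J)$ be the set of proper matrices whose delays all lie in $J$, and put
$$\hat J=\begin{cases}J&\text{if }m\le p,\\ [a,\infty]&\text{if }m>p.\end{cases}$$
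We call $\Delta\in\mathcal P(J)$ *robust* if, for each $\Delta'$ with $\nu(\Delta')\ge a$, the matrix $\epsilon\Delta+(1-\epsilon)\Delta'$ lies in $\mathcal P(J)$ for all but finitely many real $\epsilon$. The following lemma is proved in Appendix A.

**Lemma 1.** *Let $J$ be an interval and let $x$ be a nonzero rational $m$-vector.*

*(a) If $\Delta\in\mathcal P(J)$, then $\nu(\Delta x)-\nu(x)\in\hat J$.*

*(b) If $y$ is a rational $p$-vector with $\nu(y)-\nu(x)\in\hat J$, then $y=\Delta x$ for some robust $\Delta\in\mathcal P(J)$.*

*(c) If $\Delta\in\mathcal P(J)$ and $E$ is rational, then $\Delta+z^{-M}E\in\mathcal P(J)$ for all sufficiently large $M$.*

### B. Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $\mathcal V=\{1,\dots,n\}$ without self-loops. The edge $(j,k)$ leaves $j$ and enters $k$. The sets of in-neighbours and out-neighbours of $k$ are $\mathcal N_k^-$ and $\mathcal N_k^+$. Paths may have length zero, so every node is reachable from itself. For $\mathcal X\subseteq\mathcal V$ we write $\mathcal X^c=\mathcal V\setminus\mathcal X$.

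## III. Problem statement and motivation

Node $k$ carries a signal $w_k(\tau)\in\mathbb R^{d_k}$, where $d_k\geq1$, and we put $N=\sum_kd_k$. Vectors and matrices are partitioned accordingly, so subscripts that are nodes or sets of nodes select blocks. We consider the network
$$w(\tau)=G(q)w(\tau)+Br(\tau)+v(\tau),\qquad y(\tau)=Cw(\tau).$$
Here $q$ is the forward shift, $r$ is the excitation and $v$ is a disturbance. The matrix $B$ consists of the block columns of $I$ indexed by the *excited* nodes $\mathcal R$. The matrix $C$ consists of the block rows of $I$ indexed by the *measured* nodes $\mathcal C$. With $T(G)=(I-G)^{-1}$, the transfer matrix from $r$ to $y$ is $T_{\mathcal C,\mathcal R}(G)$.

The prior knowledge has three parts:

- a proper rational $N\times N$ matrix $K$ with zero diagonal blocks, which contains the *known modules*;
- a graph $\mathcal G=(\mathcal V,\mathcal E)$, whose edges carry the *unknown modules*;
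- for each $(j,k)\in\mathcal E$, an interval $J_{kj}$, whose least element we denote by $a_{kj}$.

Neighbour sets always refer to $\mathcal G$, and $\hat J_{kj}$ is formed for the size $d_k\times d_j$. A matrix $G=K+\Delta$ is *admissible* if it has the following properties.

**P1.** $\Delta_{kj}=0$ whenever $(j,k)\notin\mathcal E$.

**P2.** $\Delta_{kj}\in\mathcal P(J_{kj})$ whenever $(j,k)\in\mathcal E$.

**P3.** $I-G_{\mathcal X,\mathcal X}$ is biproper for every $\mathcal X\subseteq\mathcal V$.

The set of admissible matrices is denoted by $\mathcal A$. Property P3 is the well-posedness condition of [1] in block form. As in [1], stability is not imposed.

The interval $[0,\infty)$ describes an arbitrary proper module of full normal rank. The interval $[0,\infty]$ describes an arbitrary proper module, possibly zero, and $[1,\infty]$ an arbitrary strictly proper one. The interval $\{a\}$ describes a module whose delay is known exactly. The model set of [1] is the case
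$$K=0,\qquad d_k=1\ \text{ for all }k,\qquad J_{kj}=[0,\infty)\ \text{ for all }(j,k)\in\mathcal E.\tag{2}$$

Call a pair $(j,k)$ *direct* if $K_{kj}(\infty)\ne0$, or if $(j,k)\in\mathcal E$ and $a_{kj}=0$. An *algebraic loop* is a directed cycle of direct pairs. Let $\mathcal Z$ be the set of nodes that lie on an algebraic loop.

**Assumption 1.** No known module enters $\mathcal Z$, that is, $K_{\mathcal Z,\mathcal V}=0$.

This holds whenever $K=0$, and so in case (2). It also holds for arbitrary $K$ if every feedback loop contains a delay.

**Remark 1.** Without a restriction on algebraic loops, it is NP-hard even to decide whether $\mathcal A$ is empty. Take positive integers $c_1,\dots,c_n$ and $\beta$ with $c_k\ne\beta$. Let the nodes be scalar, let $\mathcal E=\emptyset$, and put $K_{kj}=c_j/(\beta-c_k)$ for $j\neq k$. Up to row scaling, $I-K$ equals $\beta I-\mathbf 1c^\top$. Hence P3 fails exactly when some subset of the $c_k$ sums to $\beta$.

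**Definition 1.** An edge $(i,j)\in\mathcal E$ is *(globally) identifiable* if
$$T_{\mathcal C,\mathcal R}(G)=T_{\mathcal C,\mathcal R}(\bar G)\ \Longrightarrow\ G_{ji}=\bar G_{ji}$$
for all $G,\bar G\in\mathcal A$. The pair $(i,\mathcal N_i^+)$ is identifiable if all edges leaving $i$ are. The network is identifiable if all edges are.

Once some modules are known, the graph alone cannot decide identifiability.

**Example 1.** Take seven scalar nodes, all excited, and let $\mathcal C=\{5,6,7\}$. Let $\mathcal E=\{(1,2),(1,3),(1,4),(4,7)\}$, with all intervals equal to $[0,\infty)$. The known modules are $K_{52}=K_{53}=K_{62}=K_{64}=K_{72}=1$ and $K_{63}=c+z^{-1}$, where $c$ is real. By Lemma 3 below, $(1,\mathcal N_1^+)$ is identifiable exactly when
$$T_{\mathcal C,\mathcal N_1^+}(G)=\begin{pmatrix}1&1&0\\1&c+z^{-1}&1\\1&0&\Delta_{74}\end{pmatrix}$$
is nonsingular for all $G\in\mathcal A$. The determinant is $1+(c-1+z^{-1})\Delta_{74}$. For $c=3$ it vanishes at the admissible module $\Delta_{74}=-1/(2+z^{-1})$. For $c=1$ it vanishes only at $\Delta_{74}=-z$, which is not proper. The two model sets have the same graph, and their known modules have the same relative degrees. Yet $(1,\mathcal N_1^+)$ is identifiable only in the second.

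**Problem 1.** Find necessary and sufficient conditions for identifiability of an edge, of $(i,\mathcal N_i^+)$ and of the network, and determine when they can be checked efficiently.

## IV. Rank conditions for identifiability

We first adapt the rank conditions of [3]–[5] to our model sets.

**Lemma 2.** *For $G\in\mathcal A$ and $\mathcal U\subseteq\mathcal V$, the matrix $T_{\mathcal U,\mathcal U}(G)$ is nonsingular.*

**Proof.** Let $T_{\mathcal U,\mathcal U}b=0$ and put $x=T_{\mathcal V,\mathcal U}b$. Then $x_{\mathcal U}=0$, and so $(I-G_{\mathcal U^c,\mathcal U^c})x_{\mathcal U^c}=0$. By P3 we get $x=0$, and hence $b=0$. ∎

**Assumption 2.** Every unknown module leaves an excited node, that is, $\mathcal N_i^+\ne\emptyset$ implies $i\in\mathcal R$.

**Lemma 3.** *Under Assumption 2, the edge $(i,j)$ is identifiable if and only if $b_j=0$ for all $G\in\mathcal A$ and all rational $b\in\ker T_{\mathcal C,\mathcal N_i^+}(G)$. Consequently, $(i,\mathcal N_i^+)$ is identifiable if and only if $T_{\mathcal C,\mathcal N_i^+}(G)$ is left-invertible for all $G\in\mathcal A$.*

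**Proof.** For $G,\bar G\in\mathcal A$ we have $T(G)-T(\bar G)=T(G)(G-\bar G)T(\bar G)$. The block columns of $G-\bar G$ outside $\mathcal R$ vanish, so
$$T_{\mathcal C,\mathcal R}(G)-T_{\mathcal C,\mathcal R}(\bar G)=T_{\mathcal C,\mathcal V}(G)\,(G-\bar G)_{\mathcal V,\mathcal R}\,T_{\mathcal R,\mathcal R}(\bar G).$$
By Lemma 2, this is zero exactly when
$$T_{\mathcal C,\mathcal N_l^+}(G)\,(G-\bar G)_{\mathcal N_l^+,l}=0\quad\text{for all }l\in\mathcal V.\tag{3}$$
This proves sufficiency. Conversely, let $T_{\mathcal C,\mathcal N_i^+}(G)b=0$ with $b_j\neq0$. Form $\bar G$ by adding $z^{-M}be_1^\top$ to $G_{\mathcal N_i^+,i}$. For large $M$, Lemma 1(c) gives P2, and $\bar G(\infty)=G(\infty)$ gives P3. Thus $\bar G\in\mathcal A$ satisfies (3), while $\bar G_{ji}\ne G_{ji}$. ∎

## V. The labeling process

Throughout this section, Assumption 1 holds and $\mathcal U,\mathcal W\subseteq\mathcal V$ are arbitrary. We will decide whether $T_{\mathcal W,\mathcal U}(G)$ is left-invertible for all $G\in\mathcal A$.

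A *silent response* is a pair $(G,x)$, with $G\in\mathcal A$ and $x$ a proper rational $N$-vector, such that
$$x_{\mathcal W}=0,\qquad ((I-G)x)_k=0\quad\text{for all }k\notin\mathcal U.$$
Its *input* is $b=((I-G)x)_{\mathcal U}$, and $x=T_{\mathcal V,\mathcal U}(G)b$. Since $I-G$ is biproper, the inputs of the silent responses with matrix $G$ are exactly the proper vectors in $\ker T_{\mathcal W,\mathcal U}(G)$.

The idea is to keep lower bounds on the relative degrees of the signals in a silent response. Besides $x_k$, we track the part of $x_k$ that the known modules do not explain. For this we introduce a copy $k'$ of each node, let $\mathcal L=\mathcal V\cup\{k':k\in\mathcal V\}$, and define proper matrices $S_t$, for $t\in\mathcal L$, by
$$S_kx=x_k,\qquad S_{k'}x=((I-K)x)_k.$$
Then
$$((I-G)x)_k=S_{k'}x-\sum_{j\in\mathcal N_k^-}\Delta_{kj}x_j.\tag{4}$$
The terms on the right are indexed by $\mathcal T_k=\mathcal N_k^-\cup\{k'\}$. To treat them alike, we put $a_{kk'}=0$ and $\hat J_{kk'}=\{0\}$. We also put $\mathcal Y=\mathcal Z\setminus\mathcal U$.

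A *labeling* is a map $\lambda:\mathcal L\to\bar{\mathbb N}$, and labelings are compared pointwise. The *profile* of a proper vector $x$, or of a silent response $(G,x)$, is the labeling $t\mapsto\nu(S_tx)$. An index $t$ with $\lambda_t<\infty$ is *forced* at $\lambda$ if one of the following rules applies.

1. **Cancellation.** There is $k\notin\mathcal U$ with $t\in\mathcal T_k$ such that
$$\lambda_t+\delta<\min_{s\in\mathcal T_k\setminus\{t\}}(\lambda_s+a_{ks})\quad\text{for all }\delta\in\hat J_{kt}.$$
2. **Known dynamics.** Every rational $x$ with $\nu(S_sx)\ge\lambda_s$ for all $s\in\mathcal L$ satisfies $\nu(S_tx)>\lambda_t$.
3. **Reachability.** We have $t\in\mathcal Y$, and $t$ is not reachable from $\mathcal Y^c$ along edges $(j,l)\in\mathcal E$ with $\lambda_j+a_{lj}\le\lambda_t$.

A labeling is *closed* if it is infinite on $\mathcal W$ and no index is forced. Each rule is monotone in the following sense:
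$$t\text{ is forced at }\lambda,\quad \mu\ge\lambda,\quad\mu_t=\lambda_t\quad\Longrightarrow\quad t\text{ is forced at }\mu.\tag{5}$$

The labeling that is infinite everywhere is closed. Let $\lambda^*$ be the pointwise minimum of all closed labelings. For each $t$, some closed $\mu\geq\lambda^*$ has $\mu_t=\lambda_t^*$. By (5), $\lambda^*$ is therefore itself closed.

The next two lemmas show that the closed labelings are exactly the profiles of silent responses.

**Lemma 4.** *The profile $\lambda$ of a silent response $(G,x)$ is closed.*

**Proof.** The labels on $\mathcal W$ are infinite, and $x$ itself shows that Rule 2 forces nothing.

Suppose that Rule 1 forces $t$ through the node $k$. By Lemma 1(a), the term of (4) indexed by $t$ is nonzero and has smaller relative degree than every other term. Then (4) is nonzero, although $k\notin\mathcal U$.

Suppose that Rule 3 forces $t$. Let $\mathcal X$ be the set of nodes from which $t$ is reachable along the edges allowed in that rule. Then $t\in\mathcal X\subseteq\mathcal Y$. Since $\mathcal X\cap\mathcal U=\emptyset$ and $K_{\mathcal X,\mathcal V}=0$,
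$$(I-G_{\mathcal X,\mathcal X})x_{\mathcal X}=\Delta_{\mathcal X,\mathcal X^c}x_{\mathcal X^c}.$$
Every edge $(j,l)$ from $\mathcal X^c$ to $\mathcal X$ has $\lambda_j+a_{lj}>\lambda_t$, so the right side has relative degree greater than $\lambda_t$. By P3, so does $x_{\mathcal X}$. This contradicts $\nu(x_t)=\lambda_t$. ∎

**Lemma 5.** *Every closed labeling $\lambda$ is the profile of a silent response. In particular, $\mathcal A\ne\emptyset$.*

**Proof.** We first construct the signals, then the modules, and finally enforce P3.

*Step 1: the signals.* For each $t$ with $\lambda_t<\infty$, Rule 2 does not apply. Hence there is a vector $x^{(t)}$ with $\nu(S_sx^{(t)})\ge\lambda_s$ for all $s$, and with equality for $s=t$. Put $x=\sum_tc_tx^{(t)}$ with real $c_t$. For each $t$ with a finite label, the coefficient of $z^{-\lambda_t}$ in the expansion of $S_tx$ at infinity is a nonzero linear function of the vector $c$. Choose $c$ outside the kernels of these finitely many functions. Then $x$ is proper and has profile $\lambda$. In particular, $x_{\mathcal W}=0$.

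*Step 2: the modules.* Fix $k\notin\mathcal U$. We claim that there are rational $d_k$-vectors $y_t$, for $t\in\mathcal T_k$, whose sum is zero and which satisfy
$$y_t=0\ \text{ if }\lambda_t=\infty,\qquad \nu(y_t)-\lambda_t\in\hat J_{kt}\ \text{ if }\lambda_t<\infty.\tag{6}$$
If all labels on $\mathcal T_k$ are infinite, take zero vectors. Otherwise put $\alpha_t=\lambda_t+a_{kt}$, let $u$ minimize $\alpha_t$, and let $\gamma=\min_{s\ne u}\alpha_s$. Define
$$y_s=z^{-\alpha_s}e_1\quad(s\ne u),\qquad y_u=-\sum_{s\ne u}y_s.$$
No cancellation occurs in this sum, so $\nu(y_u)=\gamma$. Since Rule 1 does not force $u$, some $\delta\in\hat J_{ku}$ satisfies $\lambda_u+a_{ku}\le\gamma\le\lambda_u+\delta$. As $\hat J_{ku}$ is an interval, it contains $\gamma-\lambda_u$. This proves the claim.

By (6), $\nu(y_{k'})=\nu(S_{k'}x)$. After multiplying all $y_t$ by one biproper matrix, we may therefore assume that $y_{k'}=-S_{k'}x$. For each $j\in\mathcal N_k^-$ with $x_j\ne0$, Lemma 1(b) gives a robust $\Delta_{kj}\in\mathcal P(J_{kj})$ with $\Delta_{kj}x_j=y_j$.

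Do this for all $k\notin\mathcal U$. On each remaining edge $(j,k)$, choose any robust element of $\mathcal P(J_{kj})$; one exists by Lemma 1(b). The matrix $K+\Delta$ now satisfies P1 and P2, and (4) vanishes for all $k\notin\mathcal U$.

*Step 3: well-posedness.* Call an edge $(j,l)\in\mathcal E$ *good* if $\lambda_j+a_{lj}\le\lambda_l$. We claim that every node with a finite label is reachable from $\mathcal Y^c$ along good edges. If not, let $k$ be an unreachable node with least label. Then $k\in\mathcal Y$ and $\lambda_k<\infty$. Since Rule 3 does not force $k$, there is a path from $\mathcal Y^c$ to $k$ whose edges satisfy $\lambda_j+a_{lj}\le\lambda_k$. One of these edges leads from a reachable node $j$ to an unreachable node $l$. But $\lambda_k\le\lambda_l$, so this edge is good, a contradiction.

For each $k\in\mathcal Y$ with a finite label, let $\pi(k)$ be its predecessor on a shortest path of good edges from $\mathcal Y^c$. The edges $(\pi(k),k)$ form no cycle. Define $\Delta'$ by block rows, as follows.

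- If $k\notin\mathcal Z$, row $k$ is that of $\Delta$.
- If $k\in\mathcal Y$ and $\lambda_k<\infty$, the only nonzero block is $\Delta'_{k\pi(k)}$. It has relative degree at least $a_{k\pi(k)}$ and maps $x_{\pi(k)}$ to $x_k$. Such a block exists by Lemma 1(b), applied to $[a_{k\pi(k)},\infty]$.
- All other rows are zero.

Since $K_{\mathcal Z,\mathcal V}=0$, the expression (4) for $K+\Delta'$ also vanishes for all $k\notin\mathcal U$.

Every nonzero block of $(K+\Delta')(\infty)$ belongs to a direct pair. A cycle of such blocks would lie in $\mathcal Z$, and would thus consist of edges $(\pi(k),k)$, which is impossible. So this matrix is strictly block triangular after the nodes are reordered.

Now put $G^\epsilon=K+\epsilon\Delta+(1-\epsilon)\Delta'$. For each $\mathcal X$, the determinant of $I-G^\epsilon_{\mathcal X,\mathcal X}(\infty)$ is a polynomial in $\epsilon$ that equals $1$ at $\epsilon=0$. Hence P3 holds for all but finitely many $\epsilon$. By robustness, so does P2, while P1 always holds. Since (4) is affine in $\Delta$, the pair $(G^\epsilon,x)$ is a silent response for any such $\epsilon$. ∎

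It remains to compute $\lambda^*$. Raising forced labels need not terminate by itself, so we bound the finite values of $\lambda^*$. Let $\kappa$ be the sum of the degrees of the denominators of the scalar entries of $K$. Let $a_{\max}$ be the largest $a_{kj}$, or $0$ if $\mathcal E=\emptyset$. Put
$$\Gamma=1+\kappa+a_{\max},\qquad\Lambda=2n\Gamma.$$

**Lemma 6.** *For every $\mathcal H\subseteq\mathcal L$ and every rational $x$, there is a rational $y$ with $S_ty=S_tx$ for all $t\in\mathcal H$ and*
$$\nu(y)\ge\min_{t\in\mathcal H}\nu(S_tx)-\kappa.$$

**Proof.** If $\mathcal H=\emptyset$, take $y=0$. Otherwise, stack the $S_t$ with $t\in\mathcal H$ into a matrix $S$, and let $Q$ be a nonsingular submatrix of $S$ of maximum size. Let $y$ be the vector supported on the columns of $Q$ for which $Sy$ and $Sx$ agree in the rows of $Q$. These rows span the row space of $S$, so $Sy=Sx$.

Each entry of $K$ occurs at most once in $Q$. Multiplying $\det Q$ by the product of all their denominators thus gives a nonzero polynomial, and so $\nu(\det Q)\le\kappa$. The adjugate of $Q$ is proper. Hence $\nu(Q^{-1})\ge-\kappa$, and the bound follows. ∎

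**Lemma 7.** *Every finite value of $\lambda^*$ is at most $\Lambda$.*

**Proof.** Write $\lambda=\lambda^*$ and suppose that a finite label exceeds $\Lambda$. At most $2n-1$ labels then lie in $(0,\Lambda]$. So for some $c\in\{0,\Gamma,\dots,(2n-1)\Gamma\}$, no label lies in $(c,c+\Gamma]$. Call $t$ *low* if $\lambda_t\le c$, and *high* if $c+\Gamma<\lambda_t<\infty$. Form $\mu$ by decreasing every high label by one. We show that $\mu$ is closed, which contradicts the minimality of $\lambda^*$.

Let $\lambda_t<\infty$. The failure of Rules 1 and 3 to force $t$ is witnessed by inequalities of the form
$$\lambda_s+a\le\lambda_t+\delta,\qquad 0\le a\le a_{\max},\quad\delta\in\bar{\mathbb N}.$$
(The minimum in Rule 1 is over a nonempty set, since otherwise $t=k'$ would be forced.) Such an inequality could fail for $\mu$ only if $t$ is high, $s$ is not high, and $\delta$ is finite. In that case $s$ is low, and $\mu_s+a\le c+\Gamma\le\mu_t$. So Rules 1 and 3 force nothing at $\mu$.

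For Rule 2, take $x$ with profile $\lambda$, as in Lemma 5. Apply Lemma 6 to the set of indices that are not low. This gives $y$ with $\nu(y)\ge c+\Gamma+1-\kappa\ge c+2$. Put $\tilde x=x+(z-1)y$. If $t$ is not low, then $S_t\tilde x=zS_tx$. If $t$ is low, then $\nu((z-1)S_ty)>c$, and so $\nu(S_t\tilde x)=\lambda_t$. Hence $\tilde x$ has profile $\mu$, and Rule 2 forces nothing at $\mu$. ∎

This leads to the following procedure.

> **Labeling process.** Start with $\lambda_t=\infty$ for $t\in\mathcal W$, and $\lambda_t=0$ for all other $t\in\mathcal L$. While some index $t$ is forced, increase $\lambda_t$ by one, and replace it by $\infty$ if it now exceeds $\Lambda$. The *derived set* $\mathcal D_{\mathcal U}(\mathcal W)\subseteq\mathcal L$ consists of the indices whose final label is infinite.

**Example 2.** Consider Example 1 with $c=1$, $\mathcal U=\{2,3,4\}$ and $\mathcal W=\{5,6,7\}$. Rule 1 sends the labels of $5'$ and $6'$ to infinity. From then on, every vector $x$ considered in Rule 2 satisfies
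$$x_3=-x_2,\qquad x_4=z^{-1}x_2,\qquad S_{7'}x=-x_2.$$
So Rule 2 forces $4$ whenever $\lambda_4$ is finite and $\lambda_4\le\lambda_{7'}$. Rule 1 forces $7'$ whenever $\lambda_{7'}<\lambda_4$. The two labels push each other past $\Lambda$, and Rule 2 then sends those of $2$ and $3$ to infinity. Thus $\mathcal U\subseteq\mathcal D_{\mathcal U}(\mathcal W)$.

We can now state the main theorem.

**Theorem 1.** *Let Assumption 1 hold and let $\mathcal U,\mathcal W\subseteq\mathcal V$. The labeling process stops after at most $2n(\Lambda+1)$ steps, and its result does not depend on the order of the steps. Moreover:*

*(a) $T_{\mathcal W,\mathcal U}(G)$ is left-invertible for all $G\in\mathcal A$ if and only if $\mathcal U\subseteq\mathcal D_{\mathcal U}(\mathcal W)$.*

*(b) Let $j\in\mathcal U$. Then $b_j=0$ for all $G\in\mathcal A$ and all $b\in\ker T_{\mathcal W,\mathcal U}(G)$ if and only if $\mathcal N_j^-\cup\{j'\}\subseteq\mathcal D_{\mathcal U}(\mathcal W)$.*

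*(c) If the entries of $K$ are given by lists of rational coefficients, the process can be run in deterministic time polynomial in $N$, $a_{\max}$ and the bit length of the data.*

**Proof.** Each of the $2n$ labels changes at most $\Lambda+1$ times. We claim that $\lambda\le\lambda^*$ throughout the process. This holds at the start. If $\lambda\le\lambda^*$ and $t$ is forced, then (5) gives $\lambda_t^*\ge\lambda_t+1$. If also $\lambda_t+1>\Lambda$, then Lemma 7 gives $\lambda_t^*=\infty$. This proves the claim. The final labeling is closed, so it equals $\lambda^*$.

Write $\mathcal D=\mathcal D_{\mathcal U}(\mathcal W)$. By Lemma 4, every silent response has $S_tx=0$ for all $t\in\mathcal D$. By Lemma 5, there is a silent response $(G^*,x^*)$ with $S_tx^*\ne0$ for all $t\notin\mathcal D$. Let $b^*$ be its input. In (a) and (b) it suffices to consider proper kernel vectors, since we may multiply by a power of $z^{-1}$.

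(a) If $\mathcal U\subseteq\mathcal D$, every silent response has $T_{\mathcal U,\mathcal U}(G)b=x_{\mathcal U}=0$. By Lemma 2, $b=0$. If $\mathcal U\not\subseteq\mathcal D$, then $x^*\ne0$, so $b^*$ is a nonzero vector in $\ker T_{\mathcal W,\mathcal U}(G^*)$.

(b) If $\mathcal T_j\subseteq\mathcal D$, then (4) gives $b_j=0$ for every silent response. Now suppose that $\mathcal T_j\not\subseteq\mathcal D$. If $b_j^*\ne0$, we are done. Otherwise, (4) shows that $x_l^*\neq0$ for some $l\in\mathcal N_j^-$. Choose a constant matrix $E$ with $Ex_l^*\ne0$, and add $z^{-M}E$ to $G^*_{jl}$. For large $M$ the result is admissible, by Lemma 1(c) and because the value at infinity is unchanged. Since $j\in\mathcal U$, it still forms a silent response with $x^*$. Block $j$ of the new input is $-z^{-M}Ex^*_l\ne0$.

(c) Rules 1 and 3 require only integer comparisons and graph searches. For Rule 2, put $M=\Lambda+\kappa+1$. We claim that an index $t$ with a finite label is not forced by Rule 2 exactly when some rational $x$ satisfies
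$$\nu(S_sx)\ge\min\{\lambda_s,M\}\ \text{ for all }s,\qquad\nu(S_tx)=\lambda_t.\tag{7}$$
Necessity is clear. Conversely, given (7), apply Lemma 6 to the set of indices with infinite label. The resulting $y$ has $\nu(y)>\Lambda$, while all finite labels are at most $\Lambda$. So $x-y$ shows that Rule 2 does not force $t$.

Any $x$ satisfying (7) is proper. For proper $x$, condition (7) involves only the coefficients of $z^0,\dots,z^{-(M-1)}$ in the vectors $S_sx$. These depend linearly on the first $M$ coefficients of $x$, which can be chosen freely. Thus (7) asks whether one linear map is nonzero on the kernel of another. This is a comparison of the ranks of two matrices with $NM$ columns and at most $2NM$ rows. Their entries come from the first $M$ Markov parameters of $I$ and $I-K$, which can be computed in polynomial time by long division. ∎

**Remark 2.** The dependence on $a_{\max}$ is tied to mean payoff games. Take scalar nodes and $K=0$. Let $\mathcal U$ and $\mathcal W$ partition $\mathcal V$, let all edges lead from $\mathcal U$ to $\mathcal W$, and let $J_{kj}=\{a_{kj}\}$. By Theorem 1, left-invertibility fails for some $G$ exactly when there are labels on $\mathcal U$, not all infinite, such that each minimum $\min_j(\lambda_j+a_{kj})$ is infinite or attained twice. This is solvability of a tropical linear system, which for binary coefficients is polynomial-time equivalent to mean payoff games [15]. A test polynomial in $\log a_{\max}$ would therefore solve these games in polynomial time.

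## VI. Identifiability and labeling

Combining Theorem 1 with Lemma 3 gives the following solution of Problem 1.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and write $\mathcal D_i=\mathcal D_{\mathcal N_i^+}(\mathcal C)$.*

*(a) The edge $(i,j)\in\mathcal E$ is identifiable if and only if $\mathcal N_j^-\cup\{j'\}\subseteq\mathcal D_i$.*

*(b) The pair $(i,\mathcal N_i^+)$ is identifiable if and only if $\mathcal N_i^+\subseteq\mathcal D_i$.*

*(c) The network is identifiable if and only if $\mathcal N_i^+\subseteq\mathcal D_i$ for all $i\in\mathcal V$.*

Thus $n$ runs of the labeling process find all identifiable edges. For instance, Example 2 confirms that $(1,\mathcal N_1^+)$ is identifiable in Example 1 when $c=1$.

**Remark 3.** Transposing $G$ reverses all edges, interchanges $\mathcal R$ and $\mathcal C$, and preserves delays. Theorem 2 therefore also covers networks in which every unknown module enters a measured node and no known module leaves $\mathcal Z$.

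One might hope for an efficient test when Assumption 2 fails at only a few nodes. Our next result shows that one such node already makes the problem hard.

Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the existential theory of the reals. It contains NP. Deciding whether integer polynomials of degree at most two have a common real zero is $\exists\mathbb R$-complete; see [20]. The class of complements of problems in $\exists\mathbb R$ is denoted by $\forall\mathbb R$.

**Theorem 3.** *For model sets of the form (2) with an acyclic graph, deciding identifiability of the network from $\mathcal G$, $\mathcal R$ and $\mathcal C$ is $\forall\mathbb R$-complete. This remains true when exactly one node is not excited and exactly five nodes are measured.*

The proof is in Appendix B. Unless P = NP, no condition that can be checked in polynomial time is necessary and sufficient for these networks.

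## VII. Comparison to results based on graph simplification

Without known modules and upper delay bounds, the numerical labels can be dispensed with. Call an edge $(j,k)$ *injective* if $\infty\notin J_{kj}$ and $d_j\le d_k$, or equivalently if $\infty\notin\hat J_{kj}$. Start from $\mathcal B=\mathcal W$ and apply the following operations for as long as possible.

1. Add to $\mathcal B$ a node outside $\mathcal B$ that is not reachable from $\mathcal U\setminus\mathcal B$ by a path avoiding $\mathcal B$.
2. If $k\in\mathcal B\setminus\mathcal U$ has exactly one in-neighbour $j$ outside $\mathcal B$, and $(j,k)$ is injective, add $j$ to $\mathcal B$.

**Theorem 4.** *Suppose that $K=0$ and that every interval has the form $[a,\infty)$ or $[a,\infty]$. Then the final set $\mathcal B$ equals $\mathcal D_{\mathcal U}(\mathcal W)\cap\mathcal V$. In particular, $T_{\mathcal W,\mathcal U}(G)$ is left-invertible for all $G\in\mathcal A$ if and only if $\mathcal U\subseteq\mathcal B$.*

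**Proof.** Let $(G,x)$ be a silent response with profile $\lambda^*$. We show by induction that $x_{\mathcal B}=0$. For operation 1, let $\mathcal X$ be the set of all nodes eligible for it. Then $\mathcal X\cap\mathcal U=\emptyset$, and all in-neighbours of $\mathcal X$ lie in $\mathcal X\cup\mathcal B$. So $(I-G_{\mathcal X,\mathcal X})x_{\mathcal X}=0$, and P3 gives $x_{\mathcal X}=0$. For operation 2, equation (4) gives $\Delta_{kj}x_j=0$, and Lemma 1(a) gives $x_j=0$. Hence $\mathcal B\subseteq\mathcal D_{\mathcal U}(\mathcal W)$.

For the converse, give each edge $(j,k)$ the weight $a_{kj}$. Let $\lambda_k=\lambda_{k'}$ be the least weight of a path from $\mathcal U\setminus\mathcal B$ to $k$ that avoids the final set $\mathcal B$. This label is finite exactly when $k\notin\mathcal B$. It suffices to show that $\lambda$ is closed, because then $\lambda^*\le\lambda$.

The vector with blocks $x_k=z^{-\lambda_k}e_1$ shows that Rule 2 forces nothing. Paths of least weight show the same for Rule 3. For Rule 1, let $k\notin\mathcal U$.

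- If $k\notin\mathcal B$, the last edge of a path of least weight gives $\lambda_j+a_{kj}=\lambda_{k'}$, so $k'$ is not forced. No in-neighbour is forced through $k$, because $\lambda_{k'}$ is finite and the intervals are unbounded.
- If $k\in\mathcal B$, then $\lambda_{k'}=\infty$. Let $j\notin\mathcal B$ be an in-neighbour of $k$. Either $\infty\in\hat J_{kj}$, or a second in-neighbour has a finite label. In neither case is $j$ forced through $k$. ∎

For example, take the path $1\to2\to3$ with arbitrary proper modules of full normal rank. By Theorem 4, $T_{3,1}(G)$ is always left-invertible if and only if $d_1\le d_2\le d_3$.

In case (2), Theorem 4 and [1, Theorem 1] characterize the same property, so their conditions agree. Moreover, $\mathcal B$ depends on the dimensions and intervals only through the set of injective edges. This gives the following extension.

**Corollary 1.** *Let $K=0$, let all nodes have the same dimension, and let every interval have the form $[a_{kj},\infty)$. Then the graph simplification condition of [1] is necessary and sufficient for left-invertibility of $T_{\mathcal W,\mathcal U}(G)$ for all $G\in\mathcal A$.*

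With known modules, the earlier tests are no longer exact. Consider Example 1 with $c=1$, and draw an edge for every module, known or unknown. Each measured node has at least two in-neighbours in $\mathcal N_1^+$, so graph simplification makes no move. There are three maximum sets of vertex-disjoint paths from $\mathcal N_1^+$ to $\mathcal C$, so the uniqueness conditions of [5] and [6, Lemma 3] fail. The determinant has the rational zero $\Delta_{74}=-z$, so a test that ignores properness cannot certify full rank either. The labeling process does establish identifiability in this example.

## VIII. Conclusions

We have characterized when a network transfer matrix is left-invertible throughout a model set with vector-valued nodes, known modules and delay intervals, assuming that no known module enters an algebraic loop. The characterization contains the setting of [1] as a special case. If every unknown module leaves an excited node, it decides global identifiability of each module. For rational data this takes polynomial time, with dimensions and lower delay bounds in unary. If the excitation assumption fails at just one node, the problem becomes $\forall\mathbb R$-hard.

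Our model sets impose neither stability nor relations between different unknown modules. The conditions remain sufficient under such additional constraints, but we have not shown that they remain necessary.

## Appendix

### A. Proof of Lemma 1

(a) Write $\Delta=P\Sigma Q$ and $\tilde x=Qx$. Then $\nu(\tilde x)=\nu(x)$ and
$$\nu(\Delta x)=\min_{i\le\rho}(\delta_i+\nu(\tilde x_i))\ge\delta_1+\nu(x).$$
If $m\le p$, the minimum involves all entries of $\tilde x$, so it is at most $\delta_\rho+\nu(x)$. Both cases of (a) follow.

(b) Multiplication by biproper matrices preserves $\mathcal P(J)$ and robustness. We may therefore assume that $x=z^{-\nu(x)}e_1$ and $y=z^{-\nu(y)}e_1$. Put $\delta=\nu(y)-\nu(x)$.

- If $m\le p$, let $\Delta$ be rectangular diagonal with entries $z^{-\delta},z^{-a},\dots,z^{-a}$, and put $\beta=\delta$.
- If $m>p$, let $\Delta=\begin{pmatrix}z^{-\delta}e_1&z^{-a}I_p&0\end{pmatrix}$, and put $\beta=a$.

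In both cases $\Delta x=y$, $\nu(\Delta)\ge a$ and $\beta\in J$. Also, $\Delta$ has a $\rho\times\rho$ minor of relative degree $\theta=(\rho-1)a+\beta$.

By (1), a matrix of relative degree at least $a$ that has a $\rho\times\rho$ minor of relative degree at most $\theta$ has all its delays in $[a,\beta]\subseteq J$. This applies to $\Delta$. Now let $\nu(\Delta')\geq a$ and consider $\epsilon\Delta+(1-\epsilon)\Delta'$. If $\theta=\infty$, the same criterion applies for every $\epsilon$. Otherwise, the coefficient of $z^{-\theta}$ in the chosen minor is a polynomial in $\epsilon$ that is nonzero at $\epsilon=1$. The criterion then applies for all but finitely many $\epsilon$. So $\Delta$ is robust.

(c) If $J=[a,\infty]$, we only need $\nu(z^{-M}E)\ge a$. Otherwise, all the minima in (1) are finite. The perturbation changes each minor by a function whose relative degree tends to infinity with $M$. For large $M$ it leaves these minima, and hence the delays, unchanged. ∎

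### B. Proof of Theorem 3

*Step 1: membership.* For an acyclic graph, P3 holds automatically and $T(G)$ is polynomial in the entries of $G$. Suppose that distinct $G,\bar G\in\mathcal A$ have the same $T_{\mathcal C,\mathcal R}$. Evaluate them at a real point that is neither a pole nor a zero of any nonzero entry of $G$, $\bar G$ or $G-\bar G$. This gives distinct *constant* admissible matrices with the same $T_{\mathcal C,\mathcal R}$.

The existence of such a constant pair is an existential sentence of polynomial size in the entries of $G$, $\bar G$, $T(G)$ and $T(\bar G)$. So identifiability is in $\forall\mathbb R$, and below we need only consider constant matrices.

*Step 2: a normal form for equations.* Start from integer polynomial equations of degree at most two. Replace each unknown by the difference of two new ones. Expand, move the negative terms to the other side, and add $1$ to both sides. Each side can now be computed from the unknowns and the constant $1$ by polynomially many additions and multiplications. Introduce a variable for each intermediate value. We obtain a system in $\xi_0,\dots,\xi_m$ of the form
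$$\xi_0=1,\qquad \xi_i+\xi_j=\xi_l,\qquad\xi_i\xi_j=\xi_l,\tag{8}$$
where equality of two sides is written as $\xi_i\xi_0=\xi_l$.

A real solution of the original system gives a positive solution of (8), and any real solution of (8) gives a solution of the original system. Hence it is $\exists\mathbb R$-hard to decide whether (8) has a solution in nonzero reals.

*Step 3: incidences.* Introduce unknown vectors in $\mathbb R^3$, called *points*, whose supports are prescribed exactly:

- $E_2$ and $E_3$, with supports $\{2\}$ and $\{3\}$;
- $P_i$, $Q_i$ and $R_i$ for $0\le i\le m$, with supports $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$;
- for each addition in (8), a separate point $A$ with support $\{1,2,3\}$.

Writing $\langle\cdot,\cdot\rangle$ for the linear span, impose the following *incidences*:

- for each $i$: $R_i\in\langle P_i,Q_0\rangle$ and $R_i\in\langle P_0,Q_i\rangle$;
- for each equation $\xi_i\xi_j=\xi_l$: $R_l\in\langle P_i,Q_j\rangle$;
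- for each equation $\xi_i+\xi_j=\xi_l$: $A\in\langle P_i,E_3\rangle$, $A\in\langle R_j,E_2\rangle$ and $R_l\in\langle A,Q_0\rangle$.

In every incidence, the two spanning points have different supports. We claim that the incidences can be realized if and only if (8) has a solution in nonzero reals.

Given a realization, scale the points so that
$$P_i=(1,-p_i,0),\qquad Q_i=(0,1,-q_i),\qquad R_i=(1,0,-r_i).$$
By rescaling coordinates 2 and 3, we may assume that $p_0=q_0=1$. The incidence $R_l\in\langle P_i,Q_j\rangle$ means that $r_l=p_iq_j$. So the first group gives $p_i=q_i=r_i$. Call this nonzero number $\xi_i$. The second group then gives the product equations. In the third group, the first two incidences say that $A$ is proportional to $(1,-\xi_i,-\xi_j)$, and the last then says that $\xi_l=\xi_i+\xi_j$. Conversely, these formulas turn any solution in nonzero reals into a realization.

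*Step 4: the network.* Take nodes $c_1,c_2,c_3,c_4,h$ and the edge $(h,c_4)$. For each point $X$, add two nodes $X$ and $\hat X$. Both have an edge to $c_s$ for each $s$ in the support of $X$, and $\hat X$ also has an edge to $c_4$.

Form a *list* $\{\hat X,X\}$ for each point $X$, and a list $\{\hat X,X',X''\}$ for each incidence $X\in\langle X',X''\rangle$. For each list $\sigma$, add a node $\sigma$ with edges to $h$ and to the members of the list. The resulting graph is acyclic and has polynomial size. Put
$$\mathcal C=\{c_1,c_2,c_3,c_4,h\},\qquad\mathcal R=\mathcal V\setminus\{h\}.$$

For a node $u$ of the form $X$ or $\hat X$, let $g_u=(G_{c_1u},\dots,G_{c_4u})^\top$. For every admissible $G$ and every list $\sigma$, the vectors $g_u$ with $u\in\sigma$ are linearly independent. Indeed, only $g_{\hat X}$ has a nonzero fourth entry, and the other one or two vectors are nonzero with different supports.

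Apart from entries that are identically $0$ or $1$, the matrix $T_{\mathcal C,\mathcal R}(G)$ consists of the vectors $g_u$, the numbers $G_{h\sigma}$, and the vectors
$$\sum_{u\in\sigma}g_uG_{u\sigma}+e_4G_{c_4h}G_{h\sigma}.$$
So $G$ and $\bar G=G+\Theta$ have the same $T_{\mathcal C,\mathcal R}$ exactly when they share all $g_u$ and all $G_{h\sigma}$, and
$$\sum_{u\in\sigma}g_u\Theta_{u\sigma}+e_4\Theta_{c_4h}G_{h\sigma}=0\quad\text{for every list }\sigma.\tag{9}$$

*Step 5: correctness.* Suppose that the network is not identifiable, so that (9) holds with $\Theta\ne0$. By independence, $\Theta_{c_4h}\ne0$. Hence $e_4$ is a linear combination of the vectors of each list, and the coefficient of $g_{\hat X}$ in it is nonzero. Delete the fourth coordinate. The lists $\{\hat X,X\}$ show that $g_{\hat X}$ and $g_X$ become proportional. The other lists then show that the vectors $g_X$ realize all incidences.

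Conversely, given a realization, put $g_X=(X,0)^\top$ and $g_{\hat X}=(X,1)^\top$, and set all other modules to $1$. For each list, write $e_4=\sum_{u\in\sigma}\alpha_{u\sigma}g_u$. Then $\Theta_{c_4h}=\epsilon$ and $\Theta_{u\sigma}=-\epsilon\alpha_{u\sigma}$, with all other entries zero, solve (9). For small $\epsilon\ne0$, the matrix $G+\Theta$ is admissible and differs from $G$.

The network therefore fails to be identifiable exactly when (8) has a solution in nonzero reals. This proves $\forall\mathbb R$-hardness. ∎
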